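# Connectivity-Constrained Realization on Random Networks: A Sharp Threshold for Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complex weights, a connectivity pattern realizes either nearly all transfer functions of its order or very few. In this paper, we ask which case holds for large sparse random patterns, and whether real weights suffice. We consider controllers of order $n$ with $m$ inputs and $q$ outputs, realized on $n$ neurons. Each recurrent connection is present independently with probability $d/n$, and the inputs and outputs are wired to a prescribed set of $w$ neurons. Suppose that $\log n\ll m+q\le \frac12 n^{1/20}$ and $n\log n/(m+q)\ll w\ll n$. We prove a sharp threshold at $d=m+q$. Above it, with high probability, nearly every real controller has an exact real minimal realization on the pattern. Below it, very few controllers are realizable, even with complex weights. Random wiring therefore needs asymptotically one connection per degree of freedom, as does optimally designed wiring. The weights are unrestricted in sign and magnitude. The proof superimposes a few shared signals on most neurons, so that scattered connections act as the dense columns of a canonical form.

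## I. Introduction

Models of sensorimotor behavior often describe the nervous system as a feedback controller that runs on neural dynamics [1]. Anatomy decides which neurons can interact, and it permits only a small fraction of all connections [2]. How much does this restrict the controllers that a circuit can implement?

Du and Li [3], [4] posed this as a realization problem. They showed that a connectivity pattern realizes either nearly all controllers or very few, and gave a Gröbner basis test to separate the two cases. Two obstacles remain for applications to neural circuits. The test does not scale to large networks. Also, the dichotomy concerns complex weights, and it is false for real weights (Section II).

A parameter count gives a necessary condition. Controllers of order $n$ with $m$ inputs and $q$ outputs have $n(m+q)$ degrees of freedom, so a pattern needs at least this many connections. Canonical forms meet this count up to $O(n)$ connections, but their wiring is very special. The observer form, for example, has $m+q$ dense columns. A sparse random network has no dense columns, and fitting its weights to a controller means solving a large polynomial system that need not have a real solution.

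Several other system properties have been studied on random patterns. These include structural controllability [5], [6], stability [7], [8], and diagonalizability [9]. They do not require matching a prescribed transfer function. The theory of spectrally arbitrary patterns [10], [11] does match prescribed real data, but only the $n$ coefficients of a characteristic polynomial. In rigidity theory, Peled and Peleg [12] proved a threshold of the kind we seek, in which the number of edges is asymptotically the only obstruction. Their property is a generic rank condition. Here, a generic rank condition would only give complex weights.

*Contributions:*

1) We prove that a random pattern of mean degree $d$ realizes nearly all real controllers with high probability, provided $(1+\varepsilon)(m+q)\le d\le n^{1/20}$ and at least $\kappa(\varepsilon)\,n\log n/d$ neurons are wired to the inputs and outputs (Theorem 1). In the range given in the abstract, this threshold is sharp and is the same over $\mathbb R$ and $\mathbb C$ (Corollary 1).

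2) We give a sufficient condition for real realization of nearly all controllers. It is a rank condition at a single nilpotent system (Theorem 2).

3) We construct a sparse change of coordinates under which randomly placed connections satisfy this condition almost without waste (Section V).

The second contribution adapts the nilpotent-Jacobian method [10], [11] to state-space systems, using a normal space computation in the style of Arnold [13]. Wang's theorem on real pole placement [14] also obtains real solutions by perturbing a degenerate point. To locate our construction in a random graph, we use a theorem of Frankston, Kahn, Narayanan, and Park [15].

Section II defines the problem, and Section III states the main result. Sections IV–VI prove it. Section VII gives examples, and Section VIII concludes.

**Notation:** $\Bbbk$ is $\mathbb R$ or $\mathbb C$, and $r:=m+q$. Unit vectors in the state space are written $e_j$. Unit vectors in $\Bbbk^m$, $\Bbbk^q$, and $\Bbbk^r$ are written $f_a$. Logarithms are natural, $x\ll y$ means $x/y\to0$, and "with high probability" (whp) means with probability tending to $1$ as $n\to\infty$.

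## II. Problem setup

We consider strictly proper controllers
$$\dot z=Az+By,\qquad u=Cz,\qquad \mathbf K=C(sI-A)^{-1}B,$$
with $n$ states (neurons), $m\ge1$ inputs, and $q\ge1$ outputs. A feedthrough term is the same in every realization, so we omit it. The triples $\Sigma=(A,B,C)$ over $\Bbbk$ form a vector space $V$ of dimension $n^2+nr$. A matrix $G\in GL_n(\Bbbk)$ acts by **similarity**:
$$G\cdot\Sigma=(GAG^{-1},GB,CG^{-1}).$$

**Definition 1.** A **support** $\mathcal S=(\mathcal A,\mathcal B,\mathcal C)$ consists of binary matrices of the same sizes as $(A,B,C)$. A triple **satisfies** $\mathcal S$ if it vanishes wherever $\mathcal S$ does. Such triples form a subspace $V_{\mathcal S}$. We call $j\to k$ a **connection** if $\mathcal A_{kj}=1$.

**Definition 2.** A subset of $V$ is **generic** if its complement lies in the zero set of a nonzero polynomial. A support $\mathcal S$ is **generically realizing over $\Bbbk$** if the triples that are similar over $\Bbbk$ to a member of $V_{\mathcal S}$ form a generic subset.

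Minimal triples are generic, and minimal realizations of the same $\mathbf K$ are similar. Definition 2 thus says that nearly every controller of McMillan degree $n$ has a minimal realization on $\mathcal S$. For $m=q=1$ and $\Bbbk=\mathbb C$, this is the notion in [3]. For several inputs and outputs, [3] parameterizes controllers by poles with full-rank residues. We return to that family in Section VII.

**Remark:** The two fields give different notions. The support with diagonal $\mathcal A$ and full $\mathcal B,\mathcal C$ is generically realizing over $\mathbb C$. Over $\mathbb R$, it realizes every triple with distinct real eigenvalues and no triple with a nonreal eigenvalue. For $n\ge2$, both sets are open and nonempty.

**Definition 3.** Let $W\subseteq\{1,\dots,n\}$ be a set of $w$ **port neurons**. In the **random support** $\mathcal S(n,d,W)$, each of the $n^2$ entries of $\mathcal A$ equals $1$ independently with probability $p=d/n$. The rows of $\mathcal B$ and columns of $\mathcal C$ indexed by $W$ are full, and all others are zero.

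The set $W$ is fixed before $\mathcal A$ is drawn. All of $m,q,d,W$ may depend on $n$.

**Problem 1.** Determine the values of $d$ for which $\mathcal S(n,d,W)$ is generically realizing over $\mathbb R$.

## III. Realization capability of a random support

**Theorem 1.** For every $\varepsilon\in(0,1)$, there is a constant $\kappa$ such that the following hold for $\mathcal S=\mathcal S(n,d,W)$.

1) If $(1+\varepsilon)(m+q)\le d\le n^{1/20}$ and $wd\ge\kappa n\log n$, then whp $\mathcal S$ is generically realizing over both $\mathbb R$ and $\mathbb C$.

2) If $d\le(1-\varepsilon)(m+q)$ and $w\le\varepsilon n/2$, then whp all triples similar over $\mathbb C$ to a member of $V_{\mathcal S}$ lie in a proper variety.

3) The conclusion of 2) also holds if $d\le(1-\varepsilon)\log n$ and $w\le n/2$.

In part 1), a single draw of the support serves nearly all controllers at once. Its hypotheses imply $d\ge\kappa\log n$. Part 3) shows that degree of order $\log n$ is needed unless most neurons are ports.

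*Proof of parts 2) and 3).* For 2), the number of connections has mean at most $(1-\varepsilon)nr$ and variance at most $nr$. The matrices $\mathcal B,\mathcal C$ add $wr\le\varepsilon nr/2$ entries. By Chebyshev's inequality, $\dim V_{\mathcal S}<nr$ whp. The image of $GL_n(\mathbb C)\times V_{\mathcal S}$ then has dimension less than $\dim V$.

For 3), each row of $\mathcal A$ vanishes independently with probability $(1-p)^n\ge n^{-1+\varepsilon/2}$ for large $n$. Whp this happens for some neuron outside $W$. Every member of $V_{\mathcal S}$ is then uncontrollable. ∎

**Corollary 1.** Suppose $\log n\ll m+q\le\frac12n^{1/20}$ and $n\log n/(m+q)\ll w\ll n$. For either field $\Bbbk$ and fixed $\varepsilon\in(0,1)$,
$$\Pr\big[\mathcal S(n,d,W)\text{ is generically realizing over }\Bbbk\big]\to
\begin{cases}1,& d\ge(1+\varepsilon)(m+q),\\ 0,& d\le(1-\varepsilon)(m+q).\end{cases}$$

*Proof.* Apply part 1) at $d=(1+\varepsilon)(m+q)$, and note that adding connections preserves the property. The second case is part 2). ∎

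The next three sections prove part 1).

## IV. Reduction of real realization to a rank condition

We first show that nearly every triple can be rescaled to lie close to one fixed nilpotent triple. Rescaling preserves supports, so it will suffice to realize a neighborhood of that triple.

### A. The chain system

Fix an even $\nu\ge2$ with $n-m\nu\ge q$. Divide the states into $r$ **chains** of lengths $n_1,\dots,n_r$. The **input chains** $a\le m$ have length $\nu$. The **output chains** $a>m$ have lengths that differ by at most one. Write the states as $(a,i)$ with $0\le i<n_a$, and call $i$ the **height**.

Define $\Sigma_0=(J,B_0,C_0)$ by
$$Je_{a,i}=e_{a,i-1}\ \ (i\ge1),\qquad Je_{a,0}=0,\qquad B_0f_a=e_{a,\nu-1},\qquad f_b^\top C_0=e_{m+b,0}^\top .$$
Signals move down each chain. Inputs enter the tops of the input chains, and outputs read the bottoms of the output chains.

**Definition 4.** A triple is **split** if it is similar over $\Bbbk$ to
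$$\left(\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\begin{bmatrix}B_1\\B_2\end{bmatrix},\begin{bmatrix}C_1&C_2\end{bmatrix}\right),\qquad A_1\in\Bbbk^{m\nu\times m\nu},$$
where the columns $A_1^lB_1f_a$ ($a\le m$, $0\le l<\nu$) are independent, and the rows $f_b^\top C_2A_2^l$ ($b\le q$, $0\le l<n_{m+b}$) are independent.

**Lemma 1.** Split triples form a generic subset of $V$.

*Proof.* Let $A$ have distinct eigenvalues $\lambda_i$. Any set $Z$ of $m\nu$ eigenvalues gives a block decomposition over $\mathbb C$. If $A$ is real, we can choose $Z$ closed under conjugation because $m\nu$ is even. The decomposition is then real.

Let $b_{ia}$ and $c_{bi}$ be the entries of $B$ and $C$ in a complex eigenbasis. The independence conditions say that
$$\det\big[\lambda_i^lb_{ia}\big]_{\lambda_i\in Z,\,(a,l)}\ne0,\qquad \det\big[\lambda_i^lc_{bi}\big]_{\lambda_i\notin Z,\,(b,l)}\ne0 .$$
For fixed $A$, these determinants are nonzero polynomials in $(B,C)$. Indeed, choosing the rows of $(b_{ia})$ and the columns of $(c_{bi})$ to be suitable unit vectors gives block diagonal matrices with Vandermonde blocks.

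Consider the complex triples for which $A$ has a repeated eigenvalue, or a determinant vanishes for some $Z$. This set has measure zero by Fubini's theorem, and it is constructible by Chevalley's theorem. Some nonzero polynomial therefore vanishes on it. For $\Bbbk=\mathbb R$, multiply this polynomial by its coefficientwise conjugate. ∎

**Lemma 2.** Let $(A,B,C)$ be split. There are positive diagonal matrices $\Delta_\tau$ and triples $\Sigma_\tau$, similar over $\Bbbk$ to $(\tau A,\tau B,\Delta_\tau C)$, such that $\Sigma_\tau\to\Sigma_0$ as $\tau\downarrow0$.

*Proof.* Let $\Delta_\tau=\operatorname{diag}(\theta_b)$, where $\theta_b=1$ if chain $m+b$ is a longest output chain and $\theta_b=\sqrt\tau$ otherwise. On the first block, use the basis
$$e_{a,\nu-1-l}=(\tau A_1)^l\,\tau B_1f_a .$$
On the second block, use the coordinate functionals
$$e_{m+b,l}^\top=\theta_bf_b^\top C_2(\tau A_2)^l .$$

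In these coordinates, $\tau A$ differs from $J$ only in the columns $(a,0)$ of the first block and the rows $(m+b,n_{m+b}-1)$ of the second. Entries of the first kind are constant multiples of $\tau^{\nu-l}$ with $l<\nu$. Entries of the second kind are constant multiples of
$$(\theta_b/\theta_{b'})\,\tau^{\,n_{m+b}-l},\qquad l<n_{m+b'} .$$
These are $O(\sqrt\tau)$ because the lengths differ by at most one. The blocks coming from $B_1$ and $C_2$ agree with those of $\Sigma_0$. The blocks coming from $B_2$ and $C_1$ are $O(\tau)$. ∎

### B. The rank condition

Let $P$ consist of all states of the input chains and the bottom states of the output chains. We call the standard basis matrices of $\mathbb R^{n\times r}$ **slots**, and write
$$[a',t;a]:=e_{a',t}f_a^\top,\qquad 1\le a,a'\le r,\quad 0\le t<n_{a'} .$$
Define a linear map $\pi:\mathbb R^{n\times n}\to\mathbb R^{n\times r}$ by
$$\pi\big(e_{a',i'}e_{a,i}^\top\big)=\begin{cases}[a',i'-i;a],& i'\ge i,\\ 0,& i'<i.\end{cases}\tag{1}$$
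Thus $\pi$ records the two chains that a coupling joins and the height that it gains.

**Theorem 2.** Label the neurons of a support $\mathcal S$ by the states $(a,i)$. Let $T\in GL_n(\mathbb R)$, and write $\rho_j=e_j^\top T$ and $v_k=T^{-1}e_k$. Suppose that:

1) $T\cdot\Sigma_0$ satisfies $\mathcal S$, and the columns of $\mathcal C$ indexed by $P$ are full.

2) For $j\in P$, the row $\rho_j-e_j^\top$ vanishes on $P$.

3) The matrices $\pi(v_k\rho_j)$, over all connections $j\to k$, span $\mathbb R^{n\times r}$.

Then every split triple is similar over $\Bbbk$ to a triple satisfying $\mathcal S$. In particular, $\mathcal S$ is generically realizing over $\mathbb R$ and $\mathbb C$.

*Proof.* Consider the map $(G,\Sigma)\mapsto G\cdot\Sigma$ on $GL_n(\Bbbk)\times(T^{-1}\cdot V_{\mathcal S})$. Let $\mathcal U$ be the image of its derivative at $(I,\Sigma_0)$. Then $\mathcal U$ contains $T^{-1}\cdot V_{\mathcal S}$ and all triples
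$$(XJ-JX,\ XB_0,\ -C_0X),\qquad X\in\Bbbk^{n\times n}.\tag{2}$$
We show that $\mathcal U=V$.

*Output directions.* Let $a,a'$ be output chains, let $1\le i<n_{a'}$, and set
$$X=\sum_{l=0}^{n_{a'}-1-i}e_{a,l}\,e_{a',i+l}^\top .$$
This is defined because $n_{a'}\le n_a+1$. It commutes with $J$, and it satisfies $XB_0=0$ and $C_0X=f_{a-m}e_{a',i}^\top$. By (2), $(0,0,f_be_j^\top)\in\mathcal U$ for all $b$ and all $j\notin P$.

For $j\in P$, condition 1) gives $(0,0,f_b\rho_j)\in\mathcal U$. Condition 2) then gives $(0,0,f_be_j^\top)\in\mathcal U$. Hence $\mathcal U$ contains every $(0,0,C)$.

*State directions.* For $i\ge1$ and any state $k$, take $X=e_ke_{a,i-1}^\top$. Since $(a,i-1)$ is not the top of a chain, $XB_0=0$. Thus
$$\big(e_ke_{a,i}^\top-(Je_k)e_{a,i-1}^\top,\ 0,\ 0\big)\in\mathcal U .$$
Iterating shows that, for every $n\times n$ matrix $Y$,
$$\Big(Y-\sum_{a=1}^r\pi(Y)f_a\,e_{a,0}^\top,\ 0,\ 0\Big)\in\mathcal U .$$
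In particular, $(Y,0,0)\in\mathcal U$ whenever $\pi(Y)=0$. Also, $(v_k\rho_j,0,0)\in\mathcal U$ for every connection $j\to k$. By condition 3), $\mathcal U$ contains every $(A,0,0)$.

*Input directions.* Since $B_0$ has full column rank, $XB_0$ in (2) is arbitrary. Therefore $\mathcal U=V$.

By the implicit function theorem, every triple near $\Sigma_0$ is similar to a member of $V_{\mathcal S}$. Let $(A,B,C)$ be split. By Lemma 2, for small $\tau$ the triple $(\tau A,\tau B,\Delta_\tau C)$ is similar to some $(A',B',C')\in V_{\mathcal S}$. Then $(A,B,C)$ is similar to $(A'/\tau,B'/\tau,\Delta_\tau^{-1}C')\in V_{\mathcal S}$. The last claim follows from Lemma 1. ∎

## V. A sparse broadcast skeleton

Condition 3) of Theorem 2 asks about $nd$ connections to span $nr$ dimensions, so few of them can be wasted. With $T=I$, each connection supplies at most one slot, and random connections miss many slots.

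We instead choose $T$ so that most neurons carry, on top of their own state, a large mixture of $r$ shared signals, one from each chain. A connection leaving such a neuron supplies a combination of the $r$ slots $[a',t;1],\dots,[a',t;r]$. Any $r$ different mixtures then supply all of these slots. Slots with $t$ near either end of its range need separate devices. The difficulty is to do all this while keeping $TJT^{-1}$ sparse enough to occur in a random graph.

From now on, assume the hypotheses of Theorem 1, part 1), and let $n$ be large. Set
$$\delta=\varepsilon/10,\quad \Lambda=\lceil\log n\rceil,\quad \ell=\lceil n^{0.11}\rceil,\quad L=\lceil n^{0.7}\rceil,\quad \nu=2\lceil n^{0.85}\rceil,$$
$$Q=\lceil\sqrt n\,\rceil,\qquad R=\lceil d/\delta\rceil,\qquad M=\Big\lfloor\frac{(1-2\delta)n}{R\ell}\Big\rfloor .$$
Since $r\le d\le n^{0.05}$, we have $M\to\infty$ and
$$\Lambda(rR+\Lambda)\ll\ell,\qquad rQ\ell\ll L,\qquad \Lambda r^2L\ll\nu,\qquad r\nu\ll n^{0.95}.\tag{3}$$
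Every output chain has length at least $n^{0.95}/2$.

### A. Segments and splices

A **segment** $\sigma$ is a run of consecutive states $\sigma(0),\sigma(1),\dots$ on one chain, indexed upward unless stated otherwise. We write $\sigma(-1)$ for the state that precedes $\sigma(0)$ in this indexing. Reserve the following segments, with at least $2\Lambda$ states between any two on the same chain.

1) Each chain has a **bottom segment** at heights $[0,\ell)$, a **hub** at heights $[2\ell,3\ell)$, and a **top segment** formed by its highest $4\ell$ states.

2) For each chain $a$, there are $Q$ **auxiliary segments** of length $\ell$ and $Q$ of length $4\ell$. All of them lie on chain $r$, at heights in $[4\ell,L/2]$.

3) There are $RM$ **bulk segments** of length $\ell$. They lie on the output chains, at heights in $[\nu,n_a-5\ell]$, packed upward from height $\nu$ with gaps of $2\Lambda$ states.

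The auxiliary segments fit by (3). The zones in 3) contain $n-o(n)$ states, and the bulk segments and gaps occupy at most $(1-2\delta+o(1))n$ of them. So the bulk segments also fit. They leave at most $q$ unused runs in these zones, of total length at least $(2\delta-o(1))n$.

**Definition 5.** The **splice** from $\sigma$ to $\sigma'$ with gain $g$ and window $[i_0,i_1]$ is the matrix
$$g\sum_{i=i_0}^{i_1}e_{\sigma'(i)}e_{\sigma(i)}^\top .$$

We use three families of splices. All trees below are rooted, have at most two children per node, and have depth at most $2\Lambda$.

*Broadcast trees.* Let $0<\gamma<1$ and $\Gamma=\gamma^{-2\Lambda-1}$. Let $U\in\mathbb R^{R\times r}$ have entries $U_{\alpha a}=\alpha^{a-1}$, so that any $r$ of its rows are independent. The window of **level** $s$ is
$$\Omega_s=[2\Lambda s,\ \ell-1-2\Lambda s].$$
Arrange the bulk segments into $R$ trees of $M$ segments each.

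- For each pair $(\alpha,a)$, splice the hub of chain $a$ to the root of tree $\alpha$ with gain $\Gamma U_{\alpha a}$. Give these $rR$ splices the distinct levels $1,\dots,rR$.
- For each bulk segment at depth $h\ge1$, splice its parent to it with gain $\gamma$ and level $rR+h$.

All these windows contain $\Omega:=\Omega_{rR+2\Lambda}$, and $|\Omega|=(1-o(1))\ell$ by (3).

*Bottom trees.* For each chain $a$, form a tree from its bottom segment and its $Q$ auxiliary segments of length $\ell$. The bottom segment is the root and has exactly one child. For each segment at depth $h\ge1$, splice its parent to it with gain $1$ and window $[0,\ell-1-2\Lambda h]$.

*Top trees.* Do the same with the top segment of chain $a$ and its $Q$ auxiliary segments of length $4\ell$, using windows $[0,4\ell-1-2\Lambda h]$. These segments are indexed **downward**, so $\sigma(0)$ is the highest state.

Let $N$ be the sum of the broadcast and bottom splices, and $N'$ the sum of the top splices. Both matrices are nilpotent, and they involve disjoint sets of states. Define
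$$T=(I-N)^{-1}(I-N'^\top).\tag{4}$$

**Lemma 3.** We have $T\cdot\Sigma_0=(J+F+F',B_0,C_0)$, where $F=NJ-JN$ and $F'=JN'^\top-N'^\top J$. Each splice contributes two entries to $F+F'$, at positions that do not depend on $\gamma$. Moreover, $T$ satisfies condition 2) of Theorem 2.

*Proof.* For one splice in $N$, the commutator with $J$ telescopes to
$$g\big(e_{\sigma'(i_1)}e_{\sigma(i_1+1)}^\top-e_{\sigma'(i_0-1)}e_{\sigma(i_0)}^\top\big).\tag{5}$$
Every splice out of $\sigma'$ has its window inside $[i_0,i_1-1]$. So $N$ annihilates $e_{\sigma'(i_1)}$ and $e_{\sigma'(i_0-1)}$, which gives $NF=0$. Hence $(I-N)(J+F)=J(I-N)$, that is,
$$(I-N)^{-1}J(I-N)=J+F.$$
With downward indexing, the same argument applies to $N'$ and $J^\top$. Transposing its conclusion gives
$$(I-N'^\top)J(I-N'^\top)^{-1}=J+F'.$$
Since $NF'=F'N=0$, we obtain $TJT^{-1}=J+F+F'$.

No splice ends on a bottom segment, a hub, or a top segment. It follows that $TB_0=B_0$. It also follows that $\rho_j=e_j^\top$ for $j\in P$, unless $j$ lies in a top segment. In particular, $C_0T=C_0$. If $j$ lies in a top segment, then $\rho_j-e_j^\top$ is supported on an auxiliary segment, which is disjoint from $P$. ∎

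### B. The skeleton

**Definition 6.** The **skeleton** $H$ is the directed graph on the states with the following edges.

- (H1) The chain edges $(a,i)\to(a,i-1)$.
- (H2) The two edges that each splice contributes to $F+F'$.
- (H3) One edge $(a,i)\to(a',i+t)$ with $L\le i\le\nu/2$ for every slot $[a',t;a]$ with $t<L$, except those with $a=a'$ and $t<\Lambda$.
- (H4) For every chain $a$ and $0\le t<\Lambda$, the edge $\sigma(i_t)\to(a,i_t+t)$. Here $i_t=4\Lambda(t+1)$, and $\sigma$ is the child of the root in bottom tree $a$.

We choose the heights in (H3) one at a time, so that any two (H3) endpoints on the same chain are at least $\Lambda$ apart. Earlier choices exclude at most $8\Lambda r^2L$ values of $i$, so this is possible by (3). These endpoints are also at least $\Lambda$ away from every segment.

Edges (H3) and (H4) have weight zero in $T\cdot\Sigma_0$. They are there to supply slots. The graph $H$ does not depend on $\gamma$.

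**Lemma 4.** The undirected graph underlying $H$ is simple and has maximum degree at most $4$. Every set $E$ of its edges contains a forest with at least $(1-1/\Lambda)|E|$ edges.

*Proof.* Call the endpoints of edges (H2)–(H4) **marked**. By (5), a broadcast splice of level $s$ marks indices $2\Lambda s$ and $\ell-2\Lambda s$ on its source. It marks indices $2\Lambda s-1$ and $\ell-1-2\Lambda s$ on its destination. Two broadcast splices of the same level share a segment only when they join a parent to its two children.

A bottom splice into depth $h$ marks indices $0$ and $\ell-2\Lambda h$ on its source, and $-1$ and $\ell-1-2\Lambda h$ on its destination. Top splices do the same with $4\ell$ in place of $\ell$. The marks from (H4) lie between indices $4\Lambda$ and $5\Lambda^2$, at least $4\Lambda$ apart.

Each state therefore meets at most two non-chain edges, which gives the degree bound. Also, consecutive marked states on a chain are at least $\Lambda$ apart, except for the pairs $\sigma(0),\sigma(-1)$ in bottom and top trees. Call the chain path between two consecutive marked states a **wire** if it has at least $\Lambda$ edges.

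Delete all wires and the pendant ends of the chains. In each bottom or top tree, the remaining edges at indices $0$ and $-1$ form a tree, obtained by subdividing edges of the tree of segments. All other remaining edges form disjoint stars with one or two edges. What remains is thus a forest.

Interior vertices of wires have degree two, so every cycle of $H$ contains a whole wire. In particular, $H$ is simple. To obtain a forest from $E$, remove one edge from each wire contained in $E$. Wires are edge-disjoint, so this removes at most $|E|/\Lambda$ edges. ∎

### C. Sufficient conditions for generically realizing

**Proposition 1.** Label the neurons of $\mathcal S$ by states. Suppose that $\mathcal S$ contains all edges of $H$, and that the neurons in $P$ are wired to all inputs and outputs. Suppose also that:

- (C1) For every chain $a'$ and $L\le t<n_{a'}-3\ell$, at least $r$ broadcast trees contain a segment $\sigma$ with a connection $\sigma(i)\to(a',t+2\ell+i)$ for some $i\in\Omega$.
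- (C2) For every $0\le t<\Lambda$, there is a connection $(a,i)\to(a,i+t)$, for some $a$ and $i$, whose endpoints lie outside all segments.
- (C3) For all chains $a,a'$ and $0\le i<3\ell$, there is a connection $\sigma(0)\to\sigma'(i)$, where $\sigma$ is an auxiliary segment of bottom tree $a$ and $\sigma'$ is an auxiliary segment of top tree $a'$.

Then $T$ in (4) satisfies the hypotheses of Theorem 2 for all sufficiently small $\gamma$.

*Proof.* Conditions 1) and 2) follow from Lemma 3. For condition 3), we show that the matrices $\pi(v_k\rho_j)$ of certain connections, after rescaling, converge to a spanning family as $\gamma\downarrow0$. This suffices because spanning is an open condition.

The matrix $T$ is block diagonal. It has one block for the hubs and bulk segments, one block for each bottom or top tree, and the identity elsewhere. Only the first block depends on $\gamma$. Call a slot $[a',t;a]$ **low** if $t<L$, **high** if $t\ge n_{a'}-3\ell$, and **middle** otherwise.

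*Middle slots.* Let $j=\sigma(i)$, where $i\in\Omega$ and $\sigma$ has depth $h$ in broadcast tree $\alpha$. Following the splices from $\sigma$ back to the hubs gives
$$\rho_j=\Gamma\gamma^h\sum_{a=1}^rU_{\alpha a}\,e_{a,2\ell+i}^\top+O(1),\qquad \Gamma\gamma^h\ge1/\gamma .$$
A state $k$ of height at least $L$ lies in a bulk segment, in a top segment, or in no segment. In the first case, $v_k=(I-N)e_k=e_k+O(\gamma)$. In the other two cases, $v_k=e_k$. For a connection in (C1), equation (1) therefore gives
$$\frac{\pi(v_k\rho_j)}{\Gamma\gamma^h}\ \longrightarrow\ \sum_{a=1}^rU_{\alpha a}\,[a',t;a].$$
Any $r$ rows of $U$ are independent. By (C1), these limits span all middle slots.

The remaining connections that we use avoid the hubs and bulk segments, so their matrices do not depend on $\gamma$.

*Low slots.* The endpoints of an edge (H3) lie outside all segments, so this edge gives exactly its own slot. This leaves the slots $[a,t;a]$ with $t<\Lambda$. For an edge (H4),
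$$\rho_j=e_{\sigma(i_t)}^\top+e_{a,i_t}^\top,\qquad v_k=e_{a,i_t+t}-e_{\sigma(i_t+t)} .$$
Write $\sigma(0)=(r,c)$, where $4\ell\le c\le L/2$. By (1),
$$\pi(v_k\rho_j)=[a,t;a]-[r,t;r]-[r,c+t;a].$$
The last slot is supplied by (H3), since $\Lambda\le c+t<L$. We thus obtain $[a,t;a]-[r,t;r]$ for every $a$. Condition (C2) supplies $[a,t;a]$ for one $a$, and hence for all $a$.

*High slots.* For a connection in (C3), summing over the ancestors in the two trees gives
$$\rho_j=e_{a,0}^\top+x^\top,\qquad v_k=e_{a',\,n_{a'}-1-i}+x'.$$
Here $x$ and $x'$ are supported on chain $r$, at heights in $[4\ell,L/2]$. Terms of $v_k\rho_j$ that involve $x'$ map to low slots or to zero. The term $e_{a',n_{a'}-1-i}\,x^\top$ maps to slots $[a',t;r]$ with $t<n_{a'}-4\ell$. Hence, modulo low and middle slots,
$$\pi(v_k\rho_j)=[a',\,n_{a'}-1-i;\,a].$$
As $a,a',i$ vary, this gives every high slot. ∎

## VI. Finding the skeleton in a random support

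A nonempty multiset $\mathcal H$ of subsets of a finite set $\mathcal X$ is **$\xi$-spread** if, for every $E\subseteq\mathcal X$, a uniformly chosen member contains $E$ with probability at most $\xi^{-|E|}$.

**Proposition 2** ([15, Theorem 1.6])**.** There is an absolute constant $K_0$ with the following property. Suppose $\mathcal H$ is $\xi$-spread and its members have size at most $s$. Then a uniformly random subset of $\mathcal X$ of size $K_0\xi^{-1}(\log s)|\mathcal X|$ contains a member of $\mathcal H$ with probability tending to $1$ as $s\to\infty$.

The next lemma is a variant of [15, Theorem 7.1] that also controls where the ports go.

**Lemma 5.** Let $\kappa$ be sufficiently large in terms of $\delta$. Whp, a random directed graph on $\{1,\dots,n\}$ with connection probability $\delta p$ contains a spanning copy of $H$ in which $P$ is mapped into $W$.

*Proof.* We have $w\ge n^{0.95}$, so $|P|=m\nu+q\le w/2$ by (3). Choose a bijection $\varphi$ from states to neurons uniformly, subject to $\varphi(P)\subseteq W$. Equivalently, first inject $P$ uniformly into $W$, and then place the other states uniformly.

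Give each state in $P$ the weight $3/w$ and every other state the weight $6/n$. For integers $0\le l\le x$, we have $x(x-1)\cdots(x-l+1)\ge(x/3)^l$. Hence the probability that $\varphi$ takes prescribed values on a set of states is at most the product of their weights. The weights sum to less than $8$, and each is at most $6/w$.

Let $E$ be a nonempty set of ordered pairs that lies in some copy $\varphi(H)$. Suppose its underlying graph has $v$ non-isolated vertices, forming $c$ components. Then $c\le v-c$, and Lemma 4 gives $v-c\ge(1-1/\Lambda)|E|$.

If $E\subseteq\varphi(H)$, then $\varphi^{-1}$ embeds this graph in $H$. We sum the weight bound over all embeddings, exploring each component along a spanning tree. The first vertex of a component contributes a factor of at most $8$. Each later vertex has at most $4$ possible images, and so contributes at most $24/w$. Therefore
$$\Pr[E\subseteq\varphi(H)]\le8^c\Big(\frac{24}w\Big)^{v-c}\le\Big(\frac{192}w\Big)^{(1-1/\Lambda)|E|}\le\Big(\frac{600}w\Big)^{|E|},$$
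where the last step uses $w^{1/\Lambda}\le3$.

The copies $\varphi(H)$ are thus $(w/600)$-spread, and each has at most $2n$ edges. For large $\kappa$,
$$\delta p\ge\frac{\delta\kappa\log n}{w}\ge2K_0\,\frac{600}{w}\,\log(2n).$$
Whp, the random graph has at least the number of edges required by Proposition 2. Given its number of edges, it is uniformly distributed. The claim follows. ∎

We can now complete the proof of the main result.

*Proof of Theorem 1, part 1).* Take $\kappa\ge8/\delta^2$ large enough for Lemma 5. Since $w\le n$, we have $d\ge\kappa\log n$.

Couple $\mathcal A$ so that it contains two independent random directed graphs, with connection probabilities $\delta p$ and $p'=(1-\delta)p$. By Lemma 5, whp the first graph contains $H$ with $P$ inside $W$. Fix such a copy, and use it to label the neurons by states. In these labels, the second graph still has independent connections of probability $p'$. We show that it satisfies (C1)–(C3) whp.

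For (C1), fix $(a',t)$. Each broadcast tree offers $M|\Omega|$ candidate connections, and different trees offer disjoint sets. Put
$$x=p'M|\Omega|=(1-\delta)(1-2\delta-o(1))\,d/R\le\delta .$$
Each tree succeeds independently with probability at least $1-\exp(-x)\ge(1-\delta/2)x$. The expected number of successful trees is therefore at least $(1-4\delta)d$. By the Chernoff bound, at least $(1-5\delta)d$ trees succeed, except with probability at most $\exp(-\delta^2d/4)\le n^{-2}$. This is enough, because
$$(1-5\delta)d\ge(1-\varepsilon/2)(1+\varepsilon)r\ge r .$$
There are at most $n$ pairs $(a',t)$.

For (C2), the unused runs in the bulk zones offer at least $\delta n$ candidates for each $t<\Lambda$. The probability that all of them are absent is at most $\exp(-\delta(1-\delta)d)\le n^{-2}$.

For (C3), each of the $3r^2\ell\le n$ requirements has $Q^2\ge n$ candidates. It fails with probability at most $\exp(-(1-\delta)d)\le n^{-2}$.

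By a union bound, (C1)–(C3) all hold whp. Proposition 1 and Theorem 2 now give the result. ∎

## VII. Examples

The proof identifies the realized controllers explicitly: whp, the support realizes every split triple. We record three consequences, each under the hypotheses of Theorem 1, part 1).

### A. Square controllers with invertible residues

Let $m=q$ and $n=mk$. Consider the family used in [3],
$$\mathbf K=\sum_{i=1}^k\frac{\Phi_i}{s-\lambda_i},$$
with distinct poles and invertible residues. Choose $\nu$ of the poles, closed under conjugation if $\mathbf K$ is real. The output chains all have length $k-\nu$. In modal coordinates, the two families in Definition 4 form block Vandermonde matrices, up to the invertible factors $\Phi_i$. So every minimal realization of $\mathbf K$ is split.

Hence, whp, one random support realizes *every* real controller in this family with real weights. For $m=q=1$, this covers all real controllers of order $n$ with distinct poles.

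### B. One neuron per input

The proof of Theorem 2 uses no entries of $\mathcal B$ beyond those of $TB_0=B_0$. The realizations can therefore be chosen so that each input drives a single neuron. The same $m$ neurons serve for all split controllers.

### C. Ports chosen after the wiring

Suppose we may choose the ports after seeing $\mathcal A$. Apply the proof with $W=\{1,\dots,n\}$, and then keep only the ports in $P$. This shows that $O(n^{0.9})$ port neurons suffice whp whenever
$$\max\{(1+\varepsilon)(m+q),\ \kappa\log n\}\le d\le n^{1/20}.$$

## VIII. Conclusions and future work

We studied which controllers a large sparse random network can realize. In the range of Corollary 1, the number of connections is asymptotically the only obstruction. Neither random wiring nor the restriction to real weights raises the threshold above $d=m+q$.

Several questions remain. The exponent $1/20$ comes from the space used by the skeleton, and we have not optimized it. When $m+q=O(\log n)$, we have not determined a sharp constant. The proof also establishes existence only. It uses widely separated gains, and it gives no bound on the weights or on sensitivity to noise. For neural modeling, the natural next step is to determine how the threshold changes when the weights are bounded or must obey Dale's law.
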